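\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\bf Limits of Voting for Distributed Sign Selection\\ under a Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voting is an economical way to select signs from distributed data. We consider $m$ machines, each holding $n$ observations of a $p$-dimensional vector whose coordinates have bounded $q$-th central moments, $q>2$. A machine casts one of $K$ symbols per coordinate, using a coordinate-wise, privately randomized rule that is common to all machines. Let $m$ be at least a large multiple of $\log p$. For fixed $K$, we prove that the signs of the mean can be recovered at the pooled signal level $\sqrt{\log p/(mn)}$ if and only if $m=O(n^{(q-1)^{\lfloor K/2\rfloor}-1}\log p)$. Under third moments, the limit $m=O(n\log p)$ in the Majority Vote theory of Liu, Tu, Mao and Chen is therefore shared by every ternary protocol of this kind. Four symbols raise it to $n^3\log p$, and six to $n^7\log p$. Beyond the limit we determine the minimal signal up to constants depending only on $q$, for all even $K$, and for odd $K$ when $\log m\le n^{1-2/q}$. The same rates hold under distributed group differential privacy when $\log(1/\delta)/\epsilon=O(\log p)$.
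\end{abstract}

\section{Introduction}

When data are spread over many machines, a cheap way to combine them is to hold a vote. Each machine reduces its sample to one symbol per question, and the server needs only the tallies. Tallies are also easy to protect, because one machine moves each of them by at most one. This paper determines how much statistical power such a vote gives up.

Suppose that $N=mn$ i.i.d.\ vectors in $\mathbb R^p$, with mean $\vect\theta^*$, are divided evenly among $m$ machines. For a fixed $q>2$, their law belongs to
\[
\mathcal P_q=\Big\{P:\ \max_{1\le l\le p}\E_P|X_l-\theta^*_l|^q\le1\Big\}.
\]
The coordinates may be skewed and dependent. The goal is to recover $\sgn(\vect\theta^*)\in\{1,0,-1\}^p$, and the difficulty is measured by $\theta_{\min}=\min\{|\theta_l^*|:\theta_l^*\ne0\}$, with $\min\emptyset=\infty$. The benchmark is the \emph{pooled rate} $\sqrt{\log p/N}$, which is needed even when all data are in one place.

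\citet{liu} proposed that each machine threshold its sample mean to a vote in $\{1,0,-1\}$, and that the server take a privatized Majority Vote. Their Theorem 3 treats $q=3$, $p$ polynomial in $n$, and sufficiently many machines. It gives sign consistency when
\begin{equation}\label{eq:source}
\theta_{\min}\gtrsim\sqrt{\frac{\log p}{N}}+\frac{\sqrt{\tilde s\log(1/\delta)}\,\log p}{m\sqrt n\,\epsilon}+\frac1n,
\end{equation}
where $\tilde s$ bounds the sparsity and $(\epsilon,\delta)$ is the privacy level. The last term comes from the Berry--Esseen theorem. It does not decrease with $m$, and it exceeds the pooled rate once $m>n\log p$. This limit could be due to the analysis, the local rule, the majority rule, or the three-symbol ballot. The following class of procedures lets us separate these causes.

\begin{definition}[Ballot Protocol]\label{def:ballot}
A $K$-ballot protocol specifies, for each coordinate $l$, a randomized map from $\mathbb R^n$ to a set of $K$ symbols. Machine $j$ applies this map to its $n$ values of coordinate $l$ and sends the result $Q_{l,j}$. The map does not depend on $j$, and its randomness is private and independent over $(l,j)$. The server outputs an arbitrary, possibly randomized, function $\hat{\vect Q}$ of all the ballots.

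The minimal signal $\tau_K$ is the infimum of those $\tau$ for which some $K$-ballot protocol has $\PP(\hat{\vect Q}=\sgn(\vect\theta^*))\ge3/4$ for all $P\in\mathcal P_q$ with $\theta_{\min}\ge\tau$.
\end{definition}

The mean procedure of \citet{liu} is a 3-ballot protocol. There are two obstacles to finding $\tau_K$. First, the local rule may be any function of $n$ observations. The law of a ballot is then a polynomial of degree $n$ in $P$, so the usual convexity arguments for composite testing do not apply directly. Second, an optimal rule must detect signals far smaller than the error of the normal approximation on one machine.

We overcome the first obstacle by counting the values that a low-variance statistic must take under one distribution with outliers at several scales. We overcome the second with stopped sums and products whose mean is exactly zero on null coordinates. For $m$ at least a large multiple of $\log p$, our contributions are as follows.

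\begin{itemize}
\item For fixed $K$, the pooled rate is attainable if and only if
\[
m=O\big(n^{(q-1)^{\lfloor K/2\rfloor}-1}\log p\big).
\]
For $q=3$, no change to the local rule or the server extends the range $m=O(n\log p)$ of a 3-ballot protocol. One more symbol extends it to $m=O(n^3\log p)$.

\item We find $\tau_K$ up to constants that do not depend on $K$, provided that $K$ is even or $\log m\le n^{1-2/q}$. In the remaining case our bounds differ by a factor $O(\sqrt{\log m})$. For example, let $q=3$, $m\ge n\log p$ and $\log m\le n^{1/3}$. The best possible replacement for the term $1/n$ in \eqref{eq:source} is then
\begin{equation}\label{eq:ternary}
\tau_3\asymp n^{-3/5}\Big(\frac{\log p}{m}\Big)^{2/5}\Big(\log\frac{em}{n\log p}\Big)^{-1/5}.
\end{equation}

\item If the server is required to use Majority Vote, the third symbol does not improve the order of the minimal signal. For $q=3$ and $m\ge n\log p$, the best local rule then needs a signal of order $n^{-2/3}(\log p/m)^{1/3}$.

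\item The lower bounds assume no privacy. The protocols can be made private for entire machines, at no cost in order when $\log(1/\delta)/\epsilon=O(\log p)$.
\end{itemize}

\subsection{Related Works}

The closest work is \citet{liu}. The same $1/n$ term appears in the analysis of median-of-means by \citet{minsker}, as a bias caused by the asymmetry of local means. Both results are upper bounds for particular procedures.

Common local rules are classical in decentralized detection. For two simple hypotheses they lose nothing in the error exponent relative to machine-specific rules \citep{tsitsiklis}, and quantization costs at most a logarithmic factor in sample size \citep{pensia}. \citet{chen} study identical one-bit quantizers in a parametric model through the Cram\'er--Rao bound. Our hypotheses are nonparametric, and the loss turns out to be polynomial.

For finite-moment classes, \citet{lau1} obtain order-optimal one-bit mean estimation with sequential queries. \citet{miao} and \citet{lau2} treat non-adaptive queries. In these works different machines answer different queries, which the server knows. Our lower bounds do not cover such protocols, and the common rule in Definition \ref{def:ballot} is essential to them. We know of no earlier determination of the rate as a function of the size of a common ballot.

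Several of our tools are borrowed. Clipping followed by unbiased random quantization is standard; see \citet{abdalla} for robust mean estimation, and \citet{mayekar} for rapidly growing quantization ranges. Our products resemble the betting martingales of \citet{waudby}. The lower bound projects scores onto the message, as in \citet{barnes}. It also uses a finite-dimensional form of the duality between two-point bounds and linear estimators \citep{donoho,polyanskiy}. The private release is the stability mechanism of \citet{dwork} and \citet{thakurta}. The resulting privacy terms have the form found for person-level mean estimation by \citet{agarwal}.

\subsection{Paper Organization and Notations}

Section \ref{sec:lower} defines the rate and states the lower bound. Section \ref{sec:upper} constructs the protocols. Section \ref{sec:private} treats Majority Vote and privacy, and Section \ref{sec:conclusion} lists what remains open. Proofs are in the Appendix.

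Throughout, $p\ge2$ and $K\ge2$. We write
\[
M=m/\log p,\qquad \kappa=n^{1-q/2},\qquad r=\lfloor K/2\rfloor,\qquad D=(q-1)^r .
\]
The indicator function is $\I(\cdot)$, and $\|f\|=(\E f^2)^{1/2}$. The positive constants $c,C$ may change from line to line. They depend only on $q$, as do subscripted constants and those implicit in $\asymp$.

\section{A General Lower Bound for Ballot Protocols}\label{sec:lower}

\subsection{The Rate and a Ladder of Levels}

Define
\[
\alpha=\frac{q(D-1)}{q-2}+D\,\I(K\text{ is odd}),\qquad v=\max\big\{1,(M/n^{D-1})^{1/\alpha}\big\}.
\]
For $H\ge1$, let $\ell_H(x)=\min\{\log(ex),H\}$ and
\[
\psi_K(H)=\sqrt{\frac{v\log p}{N}}\times
\begin{cases}1,&K\text{ even},\\ \ell_H(v)^{-D/(2\alpha)},&K\text{ odd}.\end{cases}
\]
Thus $\psi_K$ equals the pooled rate until $M$ reaches $n^{D-1}$. Afterwards their ratio grows with exponent $1/(2\alpha)$, apart from a logarithmic factor when $K$ is odd. Table \ref{tab:rates} gives the first cases.

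\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$K$&2&3&4&5&6&7\\\hline
limit $n^{D-1}$ on $m/\log p$&$n$&$n$&$n^3$&$n^3$&$n^7$&$n^7$\\
exponent $1/(2\alpha)$&$1/6$&$1/10$&$1/18$&$1/26$&$1/42$&$1/58$
\end{tabular}
\caption{The effect of the ballot size under a third-moment condition.}\label{tab:rates}
\end{table}

The rate comes from the following ladder. For a variance budget $V\ge1$, put
\begin{equation}\label{eq:ladder}
T_1(V)=\begin{cases}\sqrt V,&K\text{ even},\\ V\sqrt{\ell_H(V)},&K\text{ odd},\end{cases}
\qquad T_{i+1}(V)=\frac V\kappa\,T_i(V)^{q-1},
\end{equation}
and let
\[
\Phi(V)=T_{r+1}(V)^2/V,\qquad V_*=\min\{V\ge1:\Phi(V)\ge M\}.
\]
Lemma \ref{lem:ladder} in the Appendix shows that $\psi_K(H)\asymp\sqrt{V_*\log p/N}$.

Informally, the server assigns a numerical level to each symbol and averages. After the observations are divided by $\sqrt n$, a machine may see an outlier of size $T_i$ with probability about $\kappa T_i^{-q}$. Reporting it without bias through the next level $T_{i+1}$ costs variance $\kappa T_i^{1-q}T_{i+1}=V$. Both tails need levels, so $K$ symbols reach only $\pm T_r$. Clipping there leaves a bias $\kappa T_r^{1-q}=V/T_{r+1}$. This equals the stochastic error $\sqrt{V/M}$ when $\Phi(V)=M$.

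\subsection{Theory of the Lower Bound}

The next theorem shows that no local rule and no server can avoid this trade-off.

\begin{theorem}[Lower bound on the minimal signal]\label{thm:lower}
For all $K,m,n,p$, we have $\tau_K\ge c\,\psi_K(n)$. This remains true if the coordinates are independent and at most one of them has a nonzero mean.
\end{theorem}

The null distribution in the proof is symmetric and does not depend on the protocol. Only the alternative is chosen in response to the local rule.

\section{Sign Selection with Stopped Ballots}\label{sec:upper}

\subsection{An Exactly Centered Local Statistic}

Fix one machine and one coordinate. Denote its observations by $X_1,\dots,X_n$ and their mean by $\theta$. Put $U_i=X_i/\sqrt n$ and $\mu=\sqrt n\,\theta$. Our statistic $W$ has a parameter $t\in[1,n^{1/2-1/q}]$. We write $L_t=\exp(C_Lt^2)$. The constants $C_L\ge1$ and $t_0\ge1$ depend only on $q$ and are fixed in the proof of Lemma \ref{lem:local}.

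For $t\le t_0$, we use the stopped sum
\begin{equation}\label{eq:sum}
W=\sum_{i\le\nu}U_i,\qquad \nu=\min\{i:|U_1+\dots+U_i|>3\}\wedge n.
\end{equation}
By Wald's identity, its mean has exactly the sign of $\theta$, whatever the skewness. It can be large only if a single observation is large. This statistic suffices for all even $K$.

The logarithmic gain for odd $K$ requires a statistic with the same response to $\theta$ but with $\E|W|=O(1/t)$ when $\theta=0$. For $t>t_0$, let $n'=\lfloor n/2\rfloor$, and for $i\le n'$ define
\begin{gather*}
Y_i=tU_i\,\I(t|U_{n'+i}|\le1/4),\qquad a_i=1+Y_i\I(|Y_i|\le1/2),\qquad b_i=1-Y_i\I(|Y_i|>1/2),\\
A_i=\prod_{1\le j\le i}a_j,\qquad B_i=\prod_{i<j\le n'}b_j,\qquad \nu=\min\{i:A_i>L_t\}\wedge n'.
\end{gather*}
Empty products equal one. We set
\begin{equation}\label{eq:product}
W=U_1+Z/t,\qquad Z=A_\nu B_\nu-B_0=\sum_{1\le i\le\nu}A_{i-1}Y_iB_i .
\end{equation}
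The last equality telescopes because $a_i-b_i=Y_i$. The sum shows that $\E Z=0$ when $\theta=0$. The product form shows that, unless stopping occurs early, outliers are never multiplied by the potentially large factor $A_\nu$.

\begin{lemma}[Properties of the local statistic]\label{lem:local}
Suppose that $\E|X_1-\theta|^q\le1$. There is a function $W'$ of the sample and $\theta$, with $W'=W$ if $\mu=0$ and $\mu(W-W')\ge0$ in general, such that
\begin{itemize}
\item[(a)] $\sgn(\E W')=\sgn(\mu)$ and $|\E W'|\ge c\min\{|\mu|,1/t\}$;
\item[(b)] $\E|W'|\le C(1/t+|\E W'|)$;
\item[(c)] $\E[|W'|^q\I(|W'|>4L_t)]\le C\kappa\omega$, where $\omega=1$ if $t|\mu|\le1$ and $\omega=L_t^q$ otherwise.
\end{itemize}
\end{lemma}

The variable $W'$ is used only in the analysis, to handle very large means.

\subsection{The Voting Procedure}

Given $V\ge1$ and a cap $\bar T\ge T_1(V)$, let $\mathcal L$ consist of the numbers $\pm\min\{T_i(V),\bar T\}$, $1\le i\le r$, together with $0$ if $K$ is odd. It has at most $K$ elements. Denote the largest by $T$. Let $\mathcal R(w)$ be obtained by clipping $w$ to $[-T,T]$ and then rounding at random, without bias, to one of the two adjacent elements of $\mathcal L$. The procedure is given in Algorithm \ref{alg:vote}. Its parameters are specified in the proof of Proposition \ref{prop:margin} and do not depend on $P$.

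\begin{algorithm}[ht]
\caption{Sign selection with stopped ballots}\label{alg:vote}
\textbf{Input:} Local samples; parameter $t$; levels $\mathcal L$; threshold $\lambda$.
\begin{algorithmic}[1]
\FOR{$j=1,\dots,m$ and $l=1,\dots,p$}
\STATE Machine $j$ computes $W_{l,j}$ by \eqref{eq:sum} or \eqref{eq:product}, and sends $Q_{l,j}=\mathcal R(W_{l,j})$.
\ENDFOR
\STATE The server computes $\bar Q_l=m^{-1}\sum_jQ_{l,j}$ from the tallies.
\end{algorithmic}
\textbf{Output:} $\hat Q_l=\sgn(\bar Q_l)\,\I(|\bar Q_l|>\lambda)$ for $1\le l\le p$.
\end{algorithm}

\subsection{Theory of Stopped Ballots}

\begin{theorem}[Sign consistency]\label{thm:upper}
Suppose that $m\ge C\log p$. With suitable parameters, Algorithm \ref{alg:vote} is a $K$-ballot protocol that satisfies $\PP(\hat{\vect Q}=\sgn(\vect\theta^*))\ge1-p^{-3}$ for every $P\in\mathcal P_q$ with $\theta_{\min}\ge C\psi_K(n^{1-2/q})$.
\end{theorem}

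No sparsity and no bound on $\vect\theta^*$ are needed. Theorems \ref{thm:lower} and \ref{thm:upper} differ only in the cap on the logarithm. They match up to constants if $K$ is even, if $\log m\le n^{1-2/q}$, or if $n$ is bounded. Taking $q=K=3$ gives \eqref{eq:ternary}. The cap plays no role in the next statement.

\begin{corollary}[Attainability of the pooled rate]\label{cor:pooled}
Consider a sequence of problems with $m\ge C\log p$.
\begin{itemize}
\item[(a)] For fixed $K$, we have $\tau_K=O(\sqrt{\log p/N})$ if and only if $m=O(n^{D-1}\log p)$.
\item[(b)] Let $K_0=2\log_{q-1}\{1+\log M/\log(en)\}$. If $K$ may vary, then $K\ge K_0+1$ is sufficient for $\tau_K=O(\sqrt{\log p/N})$, and $K\ge K_0-O(1)$ is necessary.
\end{itemize}
\end{corollary}

For instance, with $q=3$ and fixed $n$ and $p$, the pooled rate takes $2\log_2\log m+O(1)$ symbols.

\section{Majority Vote and Private Sign Selection}\label{sec:private}

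\subsection{Theory of Majority Vote}

The Majority Vote of \citet{liu} takes ballots in $\{1,0,-1\}$. It declares a nonzero sign only when that sign receives more than $m/2$ votes. Let $\tau_{\rm maj}$ be the minimal signal over 3-ballot protocols with this server.

\begin{theorem}[The best local rule for Majority Vote]\label{thm:maj}
If $m\ge C\log p$, then
\[
\tau_{\rm maj}\asymp\tau_2\asymp\sqrt{\frac{\log p}{N}}\max\Big\{1,\Big(\frac{m}{n^{q-2}\log p}\Big)^{1/(2q)}\Big\}.
\]
\end{theorem}

For $q=3$ and $m\ge n\log p$, the causes of the term $1/n$ can now be told apart. A better local rule lowers it to $n^{-2/3}M^{-1/3}$. A better server lowers it further, to \eqref{eq:ternary} in the range stated there. Only a larger ballot restores the pooled rate.

\subsection{Theory of Private Release}

Following \citet{liu}, an algorithm $\mathcal A$ is $(\epsilon,\delta)$-distributed group differentially private (DGDP) if $\PP(\mathcal A(\mathbb X)\in E)\le e^\epsilon\PP(\mathcal A(\mathbb X')\in E)+\delta$ for every event $E$, whenever $\mathbb X$ and $\mathbb X'$ differ on only one machine. The server is trusted. Put
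\[
\Lambda=\frac{\log(1/\delta)}{\epsilon},\qquad \Delta=\frac m{2T}\min_{l\le p}\big||\bar Q_l|-\lambda\big| .
\]
The server adds Laplace noise of scale $1/\epsilon$ to $\Delta$. It releases the output of Algorithm \ref{alg:vote} if the sum exceeds $1+\Lambda$, and releases the zero vector otherwise.

\begin{theorem}[Private sign consistency]\label{thm:dp}
Let $0<\epsilon\le1$ and $0<\delta\le1/4$. The release above is $(\epsilon,\delta)$-DGDP. Suppose that $m\ge C(\log p+\Lambda)$. With suitable parameters, the release equals $\sgn(\vect\theta^*)$ with probability at least $1-p^{-3}-\delta/2$ for every $P\in\mathcal P_q$ with
\[
\theta_{\min}\ge C\Big\{\psi_K(n^{1-2/q})+\frac{\Lambda}{m\sqrt n}+\Big(\frac\Lambda N\Big)^{1-1/q}\Big\}.
\]
\end{theorem}

When $\Lambda=O(\log p)$, the last two terms are $O(\sqrt{\log p/N})$. The rates of Section \ref{sec:upper} then hold for private ballot protocols too.

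\section{Conclusion}\label{sec:conclusion}

Under a moment condition, the number of machines that a common voting rule can use efficiently is doubly exponential in the number of ballot symbols. For third moments and ternary ballots, the range given by \eqref{eq:source} is the largest possible, although the term $1/n$ itself can be improved. Three questions remain.

\begin{itemize}
\item \textbf{Odd ballots with very many machines.} When $K$ is odd, $n$ is large and $\log v\gg n^{1-2/q}$, we have not determined the logarithmic factor.
\item \textbf{Machine-specific rules.} Machines could use different rules, or shared randomness, while the server still sees only tallies. Theorem \ref{thm:lower} does not cover this model.
\item \textbf{Stronger privacy.} We prove no lower bound for the two privacy terms in Theorem \ref{thm:dp}. They matter only when $\Lambda\gg\log p$.
\end{itemize}

\begin{thebibliography}{99}
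\bibitem[Abdalla and Chen(2026)]{abdalla} Abdalla, P. and Chen, J. (2026), ``Robust mean estimation under quantization,'' arXiv:2601.07074.
\bibitem[Agarwal et al.(2024)]{agarwal} Agarwal, S., Kamath, G., Majid, M., Mouzakis, A., Silver, R., and Ullman, J. (2024), ``Private mean estimation with person-level differential privacy,'' arXiv:2405.20405.
\bibitem[Barnes et al.(2020)]{barnes} Barnes, L. P., Han, Y., and \"Ozg\"ur, A. (2020), ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{Journal of Machine Learning Research}, 21.
\bibitem[Chen and Varshney(2010)]{chen} Chen, H. and Varshney, P. K. (2010), ``Performance limit for distributed estimation systems with identical one-bit quantizers,'' \emph{IEEE Transactions on Signal Processing}, 58.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. L. and Liu, R. C. (1991), ``Geometrizing rates of convergence, III,'' \emph{Annals of Statistics}, 19.
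\bibitem[Dwork and Lei(2009)]{dwork} Dwork, C. and Lei, J. (2009), ``Differential privacy and robust statistics,'' in \emph{ACM Symposium on Theory of Computing}.
\bibitem[Lau and Scarlett(2026a)]{lau1} Lau, I. and Scarlett, J. (2026a), ``Order-optimal sequential 1-bit mean estimation in general tail regimes,'' arXiv:2604.07796.
\bibitem[Lau and Scarlett(2026b)]{lau2} Lau, I. and Scarlett, J. (2026b), ``Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff,'' arXiv:2609.08564.
\bibitem[Liu et al.(2022)]{liu} Liu, W., Tu, J., Mao, X., and Chen, X. (2022), ``Majority vote for distributed differentially private sign selection,'' arXiv:2209.04419.
\bibitem[Mayekar and Tyagi(2020)]{mayekar} Mayekar, P. and Tyagi, H. (2020), ``RATQ: A universal fixed-length quantizer for stochastic optimization,'' in \emph{AISTATS}.
\bibitem[Miao(2026)]{miao} Miao, Y. (2026), ``Universal refinement without interaction: Order-optimal 1-bit mean estimation,'' arXiv:2607.24358.
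\bibitem[Minsker and Strawn(2017)]{minsker} Minsker, S. and Strawn, N. (2017), ``Distributed statistical estimation and rates of convergence in normal approximation,'' arXiv:1704.02658.
\bibitem[Pensia et al.(2024)]{pensia} Pensia, A., Jog, V., and Loh, P.-L. (2024), ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' \emph{IEEE Transactions on Information Theory}, 70.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy} Polyanskiy, Y. and Wu, Y. (2019), ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616.
\bibitem[Thakurta and Smith(2013)]{thakurta} Thakurta, A. G. and Smith, A. (2013), ``Differentially private feature selection via stability arguments, and the robustness of the Lasso,'' in \emph{Conference on Learning Theory}.
\bibitem[Tsitsiklis(1988)]{tsitsiklis} Tsitsiklis, J. N. (1988), ``Decentralized detection by a large number of sensors,'' \emph{Mathematics of Control, Signals and Systems}, 1.
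\bibitem[Waudby-Smith and Ramdas(2024)]{waudby} Waudby-Smith, I. and Ramdas, A. (2024), ``Estimating means of bounded random variables by betting,'' \emph{Journal of the Royal Statistical Society, Series B}, 86.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Results in Section \ref{sec:lower}}

\begin{lemma}\label{lem:ladder}
We have $\alpha\ge\max\{q,D\}$, and $\Phi(bV)\ge b^D\Phi(V)$ for $b,V\ge1$. Moreover, $V_*\le v$ and
\[
\psi_K(H)\le\sqrt{V_*\log p/N}\le\sqrt2\,\psi_K(H).
\]
\end{lemma}

\begin{proof}
Since $D\ge q-1$, we have $(D-1)/(q-2)\ge D/(q-1)\ge1$. This gives the bound on $\alpha$. Solving \eqref{eq:ladder} yields $T_{r+1}=(V/\kappa)^{(D-1)/(q-2)}T_1^D$. Hence
\[
\Phi(V)=n^{D-1}V^\alpha\quad(K\text{ even}),\qquad \Phi(V)=n^{D-1}V^\alpha\ell_H(V)^D\quad(K\text{ odd}),
\]
and the growth bound follows. For even $K$ we get $V_*=v$. For odd $K$ we get $v=V_*\ell_H(V_*)^{D/\alpha}$. Then $V_*\le v\le V_*\log(eV_*)\le V_*^2$, so $\ell_H(V_*)\le\ell_H(v)\le2\ell_H(V_*)$. This proves the last claim.
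\end{proof}

We now construct the null distribution. In the rest of this subsection $H=n$. For $V\ge4$, define
\[
u_1=T_1(V),\qquad w_i=2^{-i-2}\kappa u_i^{-q},\qquad u_{i+1}=\frac V{w_iu_i}=2^{i+2}\frac V\kappa u_i^{q-1}\qquad(1\le i\le r).
\]
The $u_i$ increase, $u_1\ge\sqrt V\ge2$, and $2\sum_iw_i\le1/2$. Let $P_0$ put mass $w_i/n$ on each of $u_i$ and $-u_i$ for $i\le r$. Let it divide the remaining mass $\beta\ge1/2$ equally between $\pm n^{-1/2}$. Then $P_0$ has mean zero and
\begin{equation}\label{eq:moment}
\E_{P_0}|U|^q\le n^{-q/2}+\kappa/(2n)=\tfrac32n^{-q/2}.
\end{equation}
We use perturbations indexed by $\mathcal X=\{0,\pm u_1,\dots,\pm u_r\}$:
\[
h_0(u)=\frac{nu}{\beta}\I(|u|=n^{-1/2}),\qquad h_x(u)=\frac1x\Big\{\frac n{w_i}\I(u=x)-1\Big\}\quad(x=\pm u_i).
\]
Under $P_0$, each satisfies $\E h_x(U)=0$ and $\E[Uh_x(U)]=1$. For $U_1,\dots,U_n$ i.i.d.\ from $P_0$, put $S_x=n^{-1}\sum_jh_x(U_j)$. If $x=\pm u_i$, then
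\[
S_x=\frac{N_x-w_i}{xw_i},\qquad N_x=\sum_j\I(U_j=x)\sim\mathrm{Bin}(n,w_i/n).
\]
In particular $\|S_{\pm u_i}\|^2\le1/(w_iu_i^2)$, while $\|S_0\|^2=1/\beta\le2$.

\begin{lemma}\label{lem:count}
Let $\phi$ be a random variable, defined jointly with $U_1,\dots,U_n$, that takes at most $K$ values. If $\E\phi=0$ and $\E[\phi S_x]\ge1$ for all $x\in\mathcal X$, then $\E\phi^2>V/64$.
\end{lemma}

\begin{proof}
Suppose that $\E\phi^2\le V/64$. Fix $i\le r$ and $\sigma\in\{1,-1\}$, and let $x=\sigma u_i$. We claim that $\sigma\phi$ takes a value in $[u_i/2,u_{i+1}/2)$.

If it does not, then $\sigma\phi\le u_i/2+2\phi^2/u_{i+1}$ everywhere. Use this bound on $\{N_x=1\}$. On $\{N_x\ge2\}$, use the Cauchy--Schwarz inequality, together with $N_x^2\le2N_x(N_x-1)$ and $\E[N_x(N_x-1)]\le w_i^2$. The hypotheses then give
\[
w_iu_i\le\E[\sigma\phi N_x]\le\frac{w_iu_i}2+\frac{2\E\phi^2}{u_{i+1}}+\sqrt2\,w_i\|\phi\|
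\le w_iu_i\Big(\frac12+\frac1{32}+\frac{\sqrt2}8\Big).
\]
The last step uses $V/u_{i+1}=w_iu_i$ and $\sqrt V\le u_i$. The bracket is less than one, so the claim holds.

These intervals are disjoint. Thus $\phi$ takes at least $2r$ values of modulus at least $u_1/2$. If it takes no value of smaller modulus, then $\E\phi^2\ge u_1^2/4\ge V/4$, a contradiction. Therefore $K=2r+1$, and $\phi$ has exactly one value $\phi_0$ with $|\phi_0|<u_1/2$.

Write $z=\sqrt{\ell_n(V)}$, so that $u_1=Vz$. The variable $S_0$ is a sum of $n$ independent symmetric terms bounded by $2/\sqrt n$. Hence $|S_0|\le2\sqrt n$ and $\E S_0^4\le48$, and Hoeffding's inequality gives $\PP(|S_0|>4z)\le2e^{-2z^2}$. It follows that
\[
\E[S_0^2\,\I(|S_0|>4z)]\le4/V.
\]
Indeed, the left side vanishes if $z^2=n$, and it is at most $\sqrt{96}/(eV)$ if $z^2=\log(eV)$. Since $\E S_0=0$, splitting at $|S_0|=4z$ yields
\[
1\le\E[(\phi-\phi_0)S_0]\le2\E\big[|\phi S_0|\,\I(|\phi|\ge u_1/2)\big]
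\le2\Big(4z\,\frac{2\E\phi^2}{u_1}+\frac{2\|\phi\|}{\sqrt V}\Big)\le\frac34 .
\]
This contradiction proves the lemma.
\end{proof}

\begin{proposition}\label{prop:pair}
Fix a randomized map from $\mathbb R^n$ to $K$ symbols, and let $0<\mu\le V/u_{r+1}$. There is a probability measure $P_1\le2P_0$ with mean $\mu/n$ such that the laws $\pi_0,\pi_1$ of the ballot under $P_0^n,P_1^n$ satisfy $\chi^2(\pi_1\|\pi_0)\le81\mu^2/V$.
\end{proposition}

\begin{proof}
Expectations are under $P_0^n$, and $Q$ denotes the ballot. Let $f_x=\E[S_x\mid Q]$, and let $f=\sum_x\rho_xf_x$ be the point of smallest norm in the convex hull of the $f_x$. Then $\E[ff_x]\ge\|f\|^2$ for every $x$. If $f\ne0$, the variable $\phi=f/\|f\|^2$ is a function of $Q$ and meets the hypotheses of Lemma \ref{lem:count}. In either case,
\[
\|f\|\le8/\sqrt V .
\]

Put $h=\sum_x\rho_xh_x$, $S=\sum_x\rho_xS_x$ and $dP_1=(1+\mu h/n)\,dP_0$. The numbers $w_iu_i$ decrease, so
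\[
\mu\le w_ru_r\le w_iu_i\le w_1u_1\le1/(8u_1)\qquad(i\le r).
\]
Consequently $\mu|h_{\pm u_i}|/n\le\mu/(w_iu_i)\le1$ and $\mu|h_0|/n\le2\mu/\sqrt n\le1$. Thus $P_1$ is a probability measure, $P_1\le2P_0$, and its mean is $\mu/n$. The same inequalities give $\mu\|S_x\|^2\le1/u_1$ for every $x$. By convexity,
\[
\eta:=\mu^2\|S\|^2\le\mu/\sqrt V\le1 .
\]

Let $G=\prod_{j\le n}\{1+\mu h(U_j)/n\}$ be the likelihood ratio of a local sample. The terms in the expansion of this product are orthogonal, so
\[
\|G-1-\mu S\|^2=(1+\eta/n)^n-1-\eta\le\eta^2 .
\]
The likelihood ratio of the ballot is $\E[G\mid Q]$, and $\E[S\mid Q]=f$. Hence
\[
\sqrt{\chi^2(\pi_1\|\pi_0)}=\|\E[G-1\mid Q]\|\le\mu\|f\|+\eta\le9\mu/\sqrt V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider a null model with independent centered coordinates. For each $l$, consider an alternative in which only coordinate $l$ is changed, to a law with positive mean. Denote the laws of the ballot array by $\PP_0$ and $\PP_l$. Let $E_l$ be the event that $l$ is the only coordinate declared positive.

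Suppose that the protocol succeeds with probability at least $3/4$ in all these models. The $E_l$ are disjoint and are errors under the null. Hence some $l$ has $\PP_0(E_l)\le1/(4p)$, while $\PP_l(E_l)\ge3/4$. The data processing inequality gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_l\|\PP_0)\ge\tfrac34\log(4p)-\log2\ge\tfrac34\log p .
\end{equation}

First take Gaussian coordinates, with standard deviation $\sigma_q$ chosen so that the $q$-th central moment is one. A shift of $\sigma_q\sqrt{\log p/N}$ gives divergence at most $\frac12\log p$, contrary to \eqref{eq:kl}. Thus
\begin{equation}\label{eq:gauss}
\tau_K\ge\sigma_q\sqrt{\log p/N}.
\end{equation}

Next define $C_1$ by $\log_2C_1=\sum_{i\ge1}(i+2)(q-1)^{-i}$, and put $V=V_*/C_1^2$. If $V<4$, the theorem follows from \eqref{eq:gauss} and Lemma \ref{lem:ladder}. Otherwise $V_*>1$, so $\Phi(V_*)=M$. Comparing the recursions for $u_i$ and $T_i$ gives
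\[
u_{r+1}=T_{r+1}(V)\prod_{i\le r}2^{(i+2)(q-1)^{r-i}}\le C_1^DT_{r+1}(V).
\]
By Lemma \ref{lem:ladder}, $u_{r+1}^2/V\le C_1^{2D}\Phi(V)\le M$. Therefore $\mu=\sqrt{V/M}/11$ is admissible in Proposition \ref{prop:pair}.

Give each null coordinate the law of $X=\sqrt n\,U/4$ with $U\sim P_0$. For alternative $l$, use the law $P_1$ that the proposition supplies for the $l$-th ballot rule, viewed as a function of the $U$'s. By \eqref{eq:moment}, both laws satisfy
\[
\E|U-\E U|^q\le3\cdot2^qn^{-q/2}\le4^qn^{-q/2}.
\]
So all these models lie in $\mathcal P_q$, and the signal is $\mu/(4\sqrt n)$. The ballots are independent and only row $l$ changes. Hence
\[
\mathrm{KL}(\PP_l\|\PP_0)\le81m\mu^2/V=\tfrac{81}{121}\log p<\tfrac34\log p ,
\]
contrary to \eqref{eq:kl}. Thus $\tau_K\ge\sqrt{V\log p/N}/44$, and Lemma \ref{lem:ladder} completes the proof.
\end{proof}

\subsection{Proof of Results in Section \ref{sec:upper}}

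\begin{proof}[Proof of Lemma \ref{lem:local}]
Write $d=\mu/n$ and $\xi_i=U_i-d$. Then $\E\xi_i^2\le1/n$ and $\E|\xi_i|^q\le\kappa/n$. Abbreviate $L=L_t$.

\medskip\noindent\textbf{The stopped sum.} Let $d'=\sgn(d)\min\{|d|,1\}$ and
\[
W'=W-d+d'=\sum_{i<\nu}U_i+\xi_\nu+d'.
\]
Then $|W'|\le4+\max_i|\xi_i|$, and $\E\max_i|\xi_i|^q\le\kappa\le1$. Since $t\le t_0$ and $4L\ge8$, this gives (b) and (c).

Wald's identity gives $\E W'=d(\E\nu-1)+d'$. This has the sign of $\mu$, and its modulus is at least $|d'|\E\nu$. Part (a) follows if $|d|\ge1$. Otherwise let $j=\lceil n/\max\{1,|\mu|\}\rceil$, so that $(j-1)|d|\le1$. By Kolmogorov's inequality, all partial sums of the $\xi_i$ lie in $[-2,2]$ with probability at least $3/4$. On that event $\nu\ge j$. Hence $|\E W'|\ge\frac34|d|j\ge\frac34\min\{|\mu|,1\}$.

\medskip\noindent\textbf{The stopped product.} Now $t_0<t\le n^{1/2-1/q}$, so $\kappa t^q\le1$. The constants below do not depend on $t_0$. Taking $t_0$ large makes $n$ and $L$ large, and makes $t^2/n\le n^{-2/q}$ small. The $Y_i$ are i.i.d., with mean
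\[
y=td\,\PP(t|U_1|\le1/4).
\]

\emph{Step 1: the factors $b_i$.} If $b_i\ne1$, then $|U_{n'+i}|\le|U_i|/2$. Hence $|b_i-1|\le2t|\xi_i-\xi_{n'+i}|$, and $\E|b_i-1|^q\le4^q\kappa t^q/n$ for every value of $d$. A nonzero $|b_i-1|$ exceeds $1/2$. Therefore
\[
\E|b_i-1|\le C_0/n,\qquad \E(1+|b_i-1|)^q\le1+C\kappa t^q/n
\]
for a constant $C_0$. With $\Pi=\prod_j(1+|b_j-1|)$, we have $|B_i-1|^q\le(\Pi-1)^q\le\Pi^q-1$. Thus, for $0\le i\le n'$,
\begin{equation}\label{eq:B}
c\le\E B_i\le\E|B_i|\le C,\qquad \E|B_i-1|^q\le C\kappa t^q .
\end{equation}
Since $\nu$ is a stopping time, these bounds also hold for $B_\nu$ conditionally on $(\nu,Y_1,\dots,Y_\nu)$.

\emph{Step 2: the factors $a_i$.} We have $|a_i-1|\le1/2$ and $|\E a_i-1-y|\le C_0/n$. Also
\[
\E(a_i-1)^2\le\E Y_i^2\le t^2/n+t^2d^2\,\PP(t|U_1|\le1/4)\le3t^2/n+|y| .
\]
For the last inequality, the second term is at most $|y|$ if $t|d|\le1$. Otherwise the probability is at most $\PP(|\xi_1|\ge3|d|/4)\le2/(nd^2)$. Taylor's formula now gives
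\[
\E a_i^{q+1}\le\rho:=1+C(|y|+t^2/n).
\]
Let $J=\min\{n',1/|y|\}$. We fix $C_L\ge1$ so large that $\rho^J\le\exp(C_Lt^2)=L$. The maximal inequality for the nonnegative supermartingale $A_i^{q+1}/\rho^i$ then yields
\begin{equation}\label{eq:A}
\PP\Big(\max_{i\le J}A_i>L\Big)\le L^{-q}.
\end{equation}

\emph{Step 3: the mean of $Z$.} Put $\Gamma=\sum_{i=1}^{n'}\E[A_{i-1}\I(\nu\ge i)]$. The variables $A_{i-1}\I(\nu\ge i)$, $Y_i$ and $B_i$ are independent. By \eqref{eq:product} and \eqref{eq:B},
\begin{equation}\label{eq:Z}
\sgn(\E Z)=\sgn(y),\qquad|\E Z|\ge c|y|\Gamma .
\end{equation}
For $0\le j\le J$, Step 2 gives $c\le(\E a_1)^j\le C$. Let $1\le i\le\lceil J\rceil$. Then $\E A_{i-1}\ge c$. Conditioning at time $\nu$, and using $A_\nu\le3L/2$ with \eqref{eq:A}, gives $\E[A_{i-1}\I(\nu<i)]\le CL^{1-q}$. For large $t_0$ we obtain $\Gamma\ge cJ$. Therefore
\begin{equation}\label{eq:Zlower}
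|\E Z|\ge c\min\{n|y|,1\}.
\end{equation}

\emph{Step 4: the absolute mean of $Z$.} By \eqref{eq:B}, $\E|Z|\le C(\E A_\nu+1)$. If $y\le C_0/n$, then $A_i/(1+2C_0/n)^i$ is a supermartingale, so $\E A_\nu\le C$. If $y>C_0/n$, then $\E A_\nu=1+(\E a_1-1)\Gamma\le1+2y\Gamma$. In both cases \eqref{eq:Z} gives
\begin{equation}\label{eq:Zabs}
\E|Z|\le C(1+|\E Z|).
\end{equation}

\emph{Step 5: the three properties.} Let $d'=\sgn(d)\min\{|d|,1/t\}$ and $W'=W-d+d'=\xi_1+d'+Z/t$. Then $\E W'$ has the sign of $\mu$, and $|\E W'|=|d'|+|\E Z|/t$.

If $t|d|>1/8$, the term $|d'|$ proves (a). Otherwise $\PP(t|U_1|\le1/4)\ge1-64t^2/n\ge1/2$. Then $n|y|\ge t|\mu|/2$, and \eqref{eq:Zlower} proves (a). Part (b) follows from \eqref{eq:Zabs} and $\E|\xi_1|\le n^{-1/2}\le1/t$.

For (c), write $Z=(A_\nu-1)+A_\nu(B_\nu-1)-(B_0-1)$, and note that $B_\nu=1$ unless $A_\nu>L$. Thus $|W'|\le2L+R$, where
\[
R=|\xi_1|+t^{-1}\big\{\tfrac32L\,\I(A_\nu>L)|B_\nu-1|+|B_0-1|\big\}.
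\]
By \eqref{eq:B}, $\E R^q\le C\kappa\{1+L^q\PP(A_\nu>L)\}$. If $t|\mu|\le1$, then $|y|\le1/n$ and $J=n'$, so \eqref{eq:A} bounds the probability by $L^{-q}$. Hence $\E R^q\le C\kappa\omega$ in all cases. Finally, $|W'|>4L$ implies $|W'|\le2R$.
\end{proof}

We prove Theorem \ref{thm:upper} with an extra margin of $k$ machines, which is needed for privacy. From now on $H=n^{1-2/q}$.

\begin{proposition}\label{prop:margin}
Let $k\ge0$ and $m\ge C(\log p+k)$, and put
\[
\gamma=\max\big\{\sqrt{V_*/M},\ k/m,\ \kappa^{1/q}(k/m)^{1-1/q}\big\}.
\]
The parameters of Algorithm \ref{alg:vote} can be chosen so that $\max\{4Tk/m,16\sqrt{V/M}\}\le\lambda\le T$ and the following holds. For every $P\in\mathcal P_q$ with $\theta_{\min}\ge C\gamma/\sqrt n$, with probability at least $1-p^{-3}$,
\begin{equation}\label{eq:margin}
|\bar Q_l|\le\lambda/2\ \text{ whenever }\theta^*_l=0,\qquad \sgn(\theta_l^*)\bar Q_l\ge2\lambda\ \text{ whenever }\theta^*_l\ne0 .
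\end{equation}
The same inequalities hold for $\E\bar Q_l$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:ladder} gives $V_*\le v\le\sqrt M$. The assumption on $m$ therefore makes $\gamma$ smaller than any prescribed constant.

\medskip\noindent\textbf{Choice of parameters.} Let $V_1=16\exp(2qC_L)$ and
\[
\bar T=\max\big\{T_1(V_1),(\kappa/\gamma)^{1/(q-1)}\big\}.
\]
Let $V$ be the largest number in $[V_1,\max\{V_1,V_*\}]$ with $T_1(V)\le\bar T$. For even $K$, take $t=1$. For odd $K$, take the largest $t\in[1,\sqrt{\ell_H(V)}]$ with $4tL_t^q\le\sqrt V$. Such a $t$ exists because $V\ge V_1$. It satisfies $t\ge c\sqrt{\ell_H(V)}$, since $4tL_t^q=\sqrt V$ implies $\log(eV)\le Ct^2$. In both cases, with $T_1=T_1(V)$,
\begin{equation}\label{eq:chain}
4tL_t^q\le\sqrt V\le T_1\le T\le\bar T\le C\gamma^{-1/(q-1)} .
\end{equation}

We claim that
\begin{equation}\label{eq:four}
\sqrt{V/M}+T/M+Tk/m+\kappa T^{1-q}\le C\gamma .
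\end{equation}
For the first term, use $V\le V_1V_*$. For the second, use $T\le C/\gamma$ and $1/M\le\gamma^2$. For the third, use $k/m\le\gamma$ and $k/m\le(\gamma^q/\kappa)^{1/(q-1)}$. The fourth is at most $\gamma$ if $T=\bar T$. If $T<\bar T$, then $T=T_r(V)$ and $T_1(V)<\bar T$, so the maximality of $V$ forces $V\ge V_*$. In that case
\[
\kappa T^{1-q}\le\kappa T_r(V_*)^{1-q}=V_*/T_{r+1}(V_*)\le\sqrt{V_*/M}.
\]
This proves \eqref{eq:four}.

\medskip\noindent\textbf{Effect of rounding.} If $|w|\le T_1$, then $\E\mathcal R(w)^2$ equals $V$ for even $K$ and $T_1|w|$ for odd $K$. If $T_1<|w|\le T$, both adjacent levels have the sign of $w$, and by \eqref{eq:ladder} their moduli are at most $V\kappa^{-1}|w|^{q-1}$. Hence $\E\mathcal R(w)^2\le V\kappa^{-1}|w|^q$. This bound also holds for $|w|>T$, where $\mathcal R(w)^2=T^2\le|w|^q$. Moreover,
\[
|\E\mathcal R(w)-w|\le T^{1-q}|w|^q\,\I(|w|>T_1).
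\]

Fix a coordinate $l$. Take $W'$ and $\omega$ from Lemma \ref{lem:local}, and put $g=|\E W'|$. We have $T_1\ge4L_t$, and $T_1\le CVt$ for odd $K$. Parts (b) and (c) of that lemma therefore give
\[
\E\mathcal R(W')^2\le C(V\omega+Tg),\qquad|\E\mathcal R(W')-\E W'|\le C\omega\kappa T^{1-q}.
\]
Let $\bar Q_l'$ be the average of $\mathcal R(W')$ over the machines. By Bernstein's inequality, with probability at least $1-2p^{-5}$,
\[
|\bar Q_l'-\E\bar Q_l'|\le C\big\{\sqrt{(V\omega+Tg)/M}+T/M\big\}.
\]
Apply the arithmetic--geometric mean inequality to $\sqrt{Tg/M}$ and use \eqref{eq:four}. On the same event, for a constant $C_2$,
\begin{equation}\label{eq:dev}
|\bar Q_l'-\E W'|\le g/4+C_2\omega\gamma .
\end{equation}
The same bound holds for $\E\bar Q_l'$. Set $\lambda=2C_2\gamma$. By \eqref{eq:four}, we may enlarge $C_2$ so that $\lambda\ge\max\{4Tk/m,16\sqrt{V/M}\}$. For small $\gamma$ we also have $\lambda\le1\le T$.

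\medskip\noindent\textbf{Recovery of the signs.} If $\theta_l^*=0$, then $W'=W$, $g=0$ and $\omega=1$. Thus \eqref{eq:dev} gives $|\bar Q_l|\le\lambda/2$.

Now suppose that $|\mu|\ge C_3\gamma$ for a large constant $C_3$. By \eqref{eq:chain}, $t\omega\gamma\le C\gamma^{(q-2)/(q-1)}$, which is at most $1/C_3$ for small $\gamma$. Considering the cases $t|\mu|\le1$ and $t|\mu|>1$ gives $\min\{|\mu|,1/t\}\ge C_3\omega\gamma$. By Lemma \ref{lem:local}(a) and \eqref{eq:dev},
\[
\sgn(\mu)\bar Q'_l\ge(\tfrac34cC_3-C_2)\,\omega\gamma\ge2\lambda .
\]
The rounding can be realized with one uniform variable so that $\mathcal R$ is nondecreasing. Using the same variable for $W$ and $W'$ gives $\sgn(\mu)\bar Q_l\ge\sgn(\mu)\bar Q_l'$. The argument applies equally to the expectations. A union bound over $l$ gives failure probability at most $2p^{-4}\le p^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
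Apply Proposition \ref{prop:margin} with $k=0$, and then Lemma \ref{lem:ladder}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pooled}]
Since $D\le\alpha$, Theorems \ref{thm:lower} and \ref{thm:upper} give
\[
c\sqrt{v/\log(ev)}\le\tau_K\big/\sqrt{\log p/N}\le C\sqrt v .
\]
The pooled rate is therefore attained exactly when $v$ is bounded. This proves (a).

For (b), note that $D-1\le\alpha\le C(D-1)$. If $K\ge K_0+1$, then $r\ge K_0/2$. Hence $M\le(en)^{D-1}$ and $v\le e$. Conversely, if $v$ is bounded, then $\log M=O(D\log(en))$. This gives $K\ge2\log_{q-1}D\ge K_0-O(1)$.
\end{proof}

\subsection{Proof of Results in Section \ref{sec:private}}

\begin{proof}[Proof of Theorem \ref{thm:maj}]
For $K=2$ we have $D=q-1$ and $\alpha=q$. The formula for $\tau_2$ follows from Theorems \ref{thm:lower} and \ref{thm:upper}.

Under Majority Vote, the events $E_l$ in the proof of Theorem \ref{thm:lower} depend only on the binary ballots $\I(Q_{l,j}=1)$. That proof, applied to these ballots with $K=2$, gives the lower bound on $\tau_{\rm maj}$.

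For the upper bound, use Proposition \ref{prop:margin} with $K=2$ and $k=0$. Then $Q_{l,j}=\pm T$ and $T=\sqrt V$. Let each machine vote $0$ with probability $\lambda/(T+\lambda)$, independently of its data, and vote $\sgn(Q_{l,j})$ otherwise. The probability of the vote $\sigma\in\{1,-1\}$ is
\[
\frac{T+\sigma\E\bar Q_l}{2(T+\lambda)}=\frac12+\frac{\sigma\E\bar Q_l-\lambda}{2(T+\lambda)} .
\]
By \eqref{eq:margin} for expectations, this exceeds $1/2$ if $\sigma=\sgn(\theta_l^*)$ and is below $1/2$ otherwise. The gap is at least $\lambda/(8T)\ge2/\sqrt M$. By Hoeffding's inequality, each of the $2p$ counts falls on the wrong side of $m/2$ with probability at most $p^{-8}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dp}]
Condition on the variables used for rounding. Changing one machine moves each $\bar Q_l$ by at most $2T/m$, and so moves $\Delta$ by at most one.

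Suppose first that Algorithm \ref{alg:vote} has the same output on the two datasets. The releases are then the same function of the two noisy values of $\Delta$, whose densities differ by a factor of at most $e^\epsilon$. Suppose instead that the outputs differ. For some $l$, one of the points $\pm\lambda$ lies between the two values of $\bar Q_l$, so $\Delta\le1$ on both datasets. Both releases then equal the zero vector with probability at least $1-\delta/2$. The DGDP inequality holds in each case, and it is preserved by averaging over the rounding variables.

For consistency, apply Proposition \ref{prop:margin} with $k=1+2\Lambda\le3\Lambda$. Its signal condition holds by Lemma \ref{lem:ladder} and the identity
\[
\kappa^{1/q}(k/m)^{1-1/q}/\sqrt n=(k/N)^{1-1/q}.
\]
On the event \eqref{eq:margin}, the output of Algorithm \ref{alg:vote} is correct and $\Delta\ge m\lambda/(4T)\ge1+2\Lambda$. It is withheld only if the Laplace noise is at most $-\Lambda$, which has probability $\delta/2$.
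\end{proof}

\end{document}
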